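# A SHORT PROOF OF THE RICCATI CHARACTERIZATION OF OPTIMAL FEEDBACK IN INDEFINITE STOCHASTIC LINEAR QUADRATIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ait Rami, Moore, and Zhou asserted that an indefinite stochastic linear quadratic (LQ) problem, with finite horizon and bounded deterministic coefficients, is solvable exactly when a generalized Riccati equation is. The assertion is known to fail as printed. Its correct feedback form, due to Sun and Yong, requires square-integrable gains. We prove that form by inserting two explicit controls into one cost identity. No minimum principle, backward stochastic equation, inverse stochastic flow, or dynamic programming is used. The same identity gives the value function and all optimal controls. It also repairs the open-loop assertion: the Riccati equation has a solution with square-integrable gain if and only if, for each initial state, optimal controls exist at all initial times and can be chosen with uniformly bounded $L^2$ norms.

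**Key words.** stochastic LQ control, indefinite costs, generalized Riccati equation, Lyapunov equation, policy improvement

**AMS subject classifications.** 93E20, 49N10

## 1. Introduction.

This paper concerns the stochastic LQ problem with initial time $s\in[0,T)$ and initial state $y\in\mathbf R^n$:

$$
\begin{array}{ll}
\text{Minimize} & J(s,y;u)=E\Big\{\displaystyle\int_s^T (x'Qx+u'Ru)\,dt+x(T)'Hx(T)\Big\},\\[2mm]
\text{subject to} & dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,\qquad x(s)=y.
\end{array}\tag{1.1}
$$

The coefficients are bounded deterministic functions of time, and no sign is imposed on $Q$, $R$, or $H$.

Chen, Li, and Zhou [3] solved (1.1) when the associated Riccati equation has a solution $P$ with $R+D'PD>0$. Ait Rami, Moore, and Zhou [1] allowed this matrix to be singular by introducing a generalized Riccati equation (GRE). Their main result has three parts:

- A solution of the GRE gives well-posedness, the value, and all optimal controls [1, Theorem 3.1].
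- An optimal linear feedback gives a solution of the GRE [1, Theorem 4.3].
- For continuous data, the GRE is solvable if and only if every initial pair has a continuous optimal control [1, Theorem 5.3].

These statements cannot be proved verbatim. The following deterministic version of an example of Sun, Li, and Yong [9] contradicts the last two.

*Example* 1.1. Let $T=1$, $dx=u\,dt$, and $J=Ex(1)^2$, all in dimension one. The GRE, displayed in (2.3) below, reads $\dot P=0$, $P(1)=1$, and $P=0$ a.e. It has no solution. Yet the constant control $u=-y/(1-s)$ has cost zero, so it is optimal at $(s,y)$. It is even generated by the linear feedback $u=-x/(1-t)$. Observe that $1/(1-t)$ is not square integrable, and that for $y\ne0$ the $L^2$ norm of the control blows up as $s\uparrow1$.

The first part also needs an integrability condition; see section 6. Sun and Yong [10] found the correct feedback statement: a square-integrable gain that is optimal for all initial states exists if and only if the GRE has a *regular* solution, meaning one whose own gain is square integrable. See also [11, section 2.4].

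The work lies in necessity. The argument in [1] uses the matrix minimum principle for feedback controls. For open-loop controls it uses dynamic programming, differentiability of the value, and an extended Schur lemma. The proof in [10] passes through a forward–backward stochastic system and the inverse of a matrix-valued state process, as does its extension to random coefficients [8]. Hamaguchi and Wang [6] treat Volterra systems through a Lyapunov representation of the cost, which is close in spirit to our approach. Their framework involves backward stochastic Volterra equations, bounded state gains, and optimality at every initial time.

Our objective is a proof that needs only Itô's formula and basic facts about linear equations. The cost of a gain $K$ is described by a linear ordinary differential equation. Its solution determines a residual $L$ and the matrix $N=R+D'PD$, and it solves the GRE once $L=0$ and $N\ge0$. If $K$ is optimal, comparison with the single gain $K-\varepsilon L$ gives $L=0$. A deterministic perturbation then gives $N\geq0$. Neither step involves a passage to the limit. We also reduce the open-loop question to the feedback one by regressing optimal controls on their states.

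The cost identity is known; see [9, Lemma 2.3]. The step from $K$ to $K-\varepsilon L$ is a form of policy improvement [7], familiar as the natural policy gradient step [4]. The regression formula comes from covariance formulations of LQ control [2, 5]. Our contribution is the short necessity proof made from these ingredients, together with the open-loop condition (c) of Theorem 2.2, which we have not seen elsewhere. We keep to the setting of [1] and do not treat the games or inhomogeneous terms of [10]. For problems whose value need not be attained, see the Riccati equation with a compensating measure in [12].

Section 2 states the main theorem and proves the identity. Sections 3 and 4 establish sufficiency and necessity for feedback controls. Section 5 handles open-loop controls, section 6 shows why the corrections are needed, and section 7 concludes.

## 2. Problem formulation and preliminaries.

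**2.1. Notation.** A prime denotes transposition, $|\cdot|$ the Euclidean or Frobenius norm, and $\mathbf{mes}$ Lebesgue measure. The standard basis of $\mathbf R^n$ is $e_1,\dots,e_n$. The time argument is usually omitted, and the constant $c$ may change from line to line.

The pseudoinverse $N^\dagger$ of a symmetric matrix $N$ is obtained by inverting its nonzero eigenvalues. It is symmetric and is a Borel function of $N$. The matrix $N^\dagger N=NN^\dagger$ is the orthogonal projection onto the range of $N$.

**2.2. Problem formulation.** Let $W$ be a one-dimensional Brownian motion with respect to a filtration satisfying the usual conditions. The filtration need not be generated by $W$. As in [1], we assume the following throughout.

*Assumption* **(A)**. The functions $A,B,C,D,Q,R$ are deterministic, measurable, and essentially bounded, and $Q,R,H$ are symmetric.

The admissible controls form the space $\mathcal U_s$ of progressively measurable $\mathbf R^m$-valued processes with $\|u\|^2=E\int_s^T|u|^2dt<\infty$. Set $V(s,y)=\inf_{u\in\mathcal U_s}J(s,y;u)$. The problem is *well-posed* if $V>-\infty$ everywhere. A *gain* is a deterministic function $K\in L^2(0,T;\mathbf R^{m\times n})$. It is *optimal at* $(s,y)$ if the feedback $u=Kx$ attains $V(s,y)$.

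We use the standard existence theorem for linear stochastic equations (see, e.g., [10, Proposition 2.1]). For a gain $K$ and $v\in\mathcal U_s$, the state equation with $u=Kx+v$ has a unique continuous solution, and

$$
E\sup_{s\le t\le T}|x(t)|^2\le c\,(|y|^2+\|v\|^2),\tag{2.1}
$$

with $c$ independent of $s,y,v$. Since $K\in L^2$, a bound of the same form holds for $\|u\|^2$, so $u$ is admissible. Taking expectations in the state equation gives

$$
Ex(t)=\Phi_K(t)\Big[\Phi_K(s)^{-1}y+\int_s^t\Phi_K(r)^{-1}B(r)\,Ev(r)\,dr\Big].\tag{2.2}
$$

Here $\Phi_K$ is the continuous, invertible fundamental matrix of the ordinary differential equation $\dot\Phi=(A+BK)\Phi$, $\Phi(0)=I$.

**2.3. Generalized Riccati equation.** Given a symmetric matrix function $P$, write

$$
F=PA+A'P+C'PC+Q,\qquad M=B'P+D'PC,\qquad N=R+D'PD,
$$

$$
K_0=-N^\dagger M,\qquad \Pi=I-N^\dagger N.
$$

**DEFINITION 2.1.** *A* solution of the GRE *is an absolutely continuous symmetric $P$ on $[0,T]$ such that $P(T)=H$ and, almost everywhere,*

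$$
\dot P+F-M'N^\dagger M=0,\qquad NN^\dagger M=M,\qquad N\ge0.\tag{2.3}
$$

*It is* regular *if $K_0$ is square integrable.*

**THEOREM 2.2.** *Under* (A), *the following are equivalent.*

(a) *The GRE has a regular solution $P$.*

(b) *Some gain $K\in L^2$ is optimal at $(0,y)$ for $n$ linearly independent vectors $y$.*

(c) *Every $(s,y)\in[0,T)\times\mathbf R^n$ has an optimal control $u_{s,y}$, and these can be chosen so that $\sup_s\|u_{s,y}\|<\infty$ for each $y$.*

*In that case the regular solution is unique and $V(s,y)=y'P(s)y$. The optimal controls at $(s,y)$ are exactly those generated by*

$$
u=K_0x+\Pi z,\qquad z\in\mathcal U_s.\tag{2.4}
$$

*The gains in* (b) *are exactly $K_0+\Pi Y$ with $Y\in L^2(0,T;\mathbf R^{m\times n})$, and each is optimal at every $(s,y)$.*

**2.4. A useful lemma.** For a measurable matrix function $K$, consider the Lyapunov equation

$$
\dot P+F+K'M+M'K+K'NK=0,\qquad P(T)=H.\tag{2.5}
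$$

The matrices $F,M,N$ are affine in $P$. So if $K$ is a gain, (2.5) is a linear equation with integrable coefficients on the space of symmetric matrices. It then has a unique absolutely continuous solution, denoted by $P_K$.

**LEMMA 2.3.** *Let $K$ be measurable, let $P$ be an absolutely continuous symmetric solution of* (2.5), *and put $L=M+NK$. For every $u\in\mathcal U_s$, with state $x$ and $v=u-Kx$,*

$$
J(s,y;u)=y'P(s)y+E\int_s^T(2v'Lx+v'Nv)\,dt.\tag{2.6}
$$

*Proof.* Itô's formula for $x'Px$ gives

$$
J(s,y;u)=y'P(s)y+E\int_s^T\big[x'(\dot P+F)x+2u'Mx+u'Nu\big]dt.
$$

The stochastic integral has mean zero, because the square root of its quadratic variation is at most $c\sup|x|\,(\int_s^T|Cx+Du|^2dt)^{1/2}$, which is integrable. Substitute $u=Kx+v$ in the integrand. The terms that do not contain $v$ cancel by (2.5), leaving $2v'Lx+v'Nv$. ∎

In particular, a gain $K$ has cost $y'P_K(s)y$.

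## 3. Sufficiency of the GRE.

This direction is the usual completion of squares, as in [1].

**THEOREM 3.1.** *If the GRE has a solution $P$, the problem is well-posed. If $P$ is regular, then $V(s,y)=y'P(s)y$, the optimal controls are given by* (2.4), *and* (b) *and* (c) *hold. There is at most one regular solution.*

*Proof.* By (2.3), $P$ solves (2.5) with $K=K_0$, and $L=0$. Hence

$$
J(s,y;u)=y'P(s)y+E\int_s^T(u-K_0x)'N(u-K_0x)\,dt\ \ge\ y'P(s)y.\tag{3.1}
$$

This proves well-posedness.

If $P$ is regular, $K_0$ is a gain and attains the lower bound at every $(s,y)$. This gives (b), and (c) follows from (2.1). It also gives the formula for $V$, which determines $P$.

Finally, $v=u-K_0x$ belongs to $\mathcal U_s$ for every admissible $u$. Since $N\ge0$, equality holds in (3.1) exactly when $Nv=0$, that is, when $v=\Pi z$ for some $z\in\mathcal U_s$. ∎

The parametrization in [1] is $u=K_0x+\Pi(z-Yx)$ with a possibly random $Y$. Every admissible control of this form satisfies $N(u-K_0x)=0$. It therefore describes the same set of admissible controls as (2.4).

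## 4. Necessity of the GRE.

The next result is the core of the paper.

**THEOREM 4.1.** *Fix $s\in[0,T)$, and let a gain $K$ be optimal at $(s,y)$ for all $y$ in a basis of $\mathbf R^n$. Then, with $P=P_K$,*

$$
L=0\quad\text{and}\quad N\ge0\qquad\text{a.e. on }[s,T].
$$

*Proof.* Let $y$ belong to the basis. By optimality and (2.6), every admissible control at $(s,y)$ satisfies

$$
E\int_s^T(2v'Lx+v'Nv)\,dt\ge0,\qquad v=u-Kx.\tag{4.1}
$$

Since $M$ and $N$ are bounded, $L$ is square integrable, and we can fix $\varepsilon>0$ with $\varepsilon N\le I$. Apply (4.1) to the control generated by the gain $G=K-\varepsilon L$. Then $v=-\varepsilon Lx$, so

$$
0\le E\int_s^T\big[-2\varepsilon|Lx|^2+\varepsilon^2(Lx)'N(Lx)\big]dt\le-\varepsilon E\int_s^T|Lx|^2dt.
$$

Thus $Lx=0$. Taking expectations and using (2.2), we get $L(t)\Phi_G(t)\Phi_G(s)^{-1}y=0$ for a.e. $t$. Since $y$ runs through a basis and $\Phi_G$ is invertible, $L=0$ a.e.

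Now fix $w\in\mathbf Q^m$. Let $v(t)=w$ when $w'N(t)w<0$, and $v(t)=0$ otherwise. As $L=0$, inequality (4.1) for $u=Kx+v$ becomes

$$
\int_s^T\min\{w'Nw,0\}\,dt\ge0.
$$

Hence $w'Nw\ge0$ a.e. Since $\mathbf Q^m$ is countable and dense, $N\ge0$ a.e. ∎

**COROLLARY 4.2.** *If $K$ is as in* (b), *then $P_K$ is a regular solution of the GRE, and $K=K_0+\Pi K$.*

*Proof.* Theorem 4.1 with $s=0$ gives $N\geq0$ and $M=-NK$. Therefore $NN^\dagger M=M$ and

$$
K'M+M'K+K'NK=-K'NK=-M'N^\dagger M.
$$

So (2.5) becomes (2.3). Moreover, $K_0=N^\dagger NK$, which gives both $|K_0|\le|K|$ and $K=K_0+\Pi K$. ∎

Conversely, by Theorem 3.1 each gain $K_0+\Pi Y$ is optimal at every $(s,y)$. The feedback theorem is now complete. Of Theorem 2.2, only the implication from (c) to (b) remains.

## 5. Open-loop optimal controls.

We first show that $N\ge0$ holds even for gains that are not optimal. The argument is the classical one for Legendre's condition.

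**LEMMA 5.1.** *If $V(0,0)>-\infty$, then $N=R+D'P_KD\ge0$ a.e. for every gain $K$.*

*Proof.* Since $J(0,0;\lambda u)=\lambda^2J(0,0;u)$, we have $J(0,0;u)\ge0$ for all $u$. If the conclusion fails, there are $w\in\mathbf Q^m$ and $\alpha>0$ such that $w'Nw\le-\alpha$ on a set of positive measure. Let $S$ be a measurable subset of that set, and use $u=Kx+w\mathbf 1_S$ from $(0,0)$.

By (2.2), $|Ex(t)|\le c\,\mathbf{mes}(S)$, with $c$ independent of $S$. The perturbation $w\mathbf 1_S$ is deterministic, so (2.6) gives

$$
0\le J(0,0;u)\le\mathbf{mes}(S)\Big(2c|w|\int_S|L|\,dt-\alpha\Big).
$$

The right side is negative when $\mathbf{mes}(S)$ is positive and small enough, a contradiction. ∎

**THEOREM 5.2.** *Condition* (c) *implies condition* (b).

*Proof.* For each $s$, let $U_s$ be the matrix with columns $u_{s,e_1},\dots,u_{s,e_n}$, and let $X_s$ be the matrix of the corresponding states. By (c) and (2.1), $\|U_s\|$ and $E\sup_t|X_s(t)|^2$ are bounded uniformly in $s$. Hence

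$$
|EX_s(t)-I|\le E\int_s^t|AX_s+BU_s|\,dr\le c\sqrt{t-s}.
$$

Choose a partition $0=t_0<\dots<t_k=T$ with $c\sqrt{t_{j+1}-t_j}\le\frac12$. On $[t_j,t_{j+1})$, write $X=X_{t_j}$ and $U=U_{t_j}$. For $a\in\mathbf R^n$,

$$
a'E[XX']a\ge|(EX)'a|^2\ge\tfrac14|a|^2.
$$

We may therefore define, on each of these intervals,

$$
K=E[UX']\,\big(E[XX']\big)^{-1}.
$$

Since $|K|^2\le16\,E|U|^2\,E|X|^2$, this is a gain on $[0,T]$. By construction,

$$
E\big[(U_{t_j}-KX_{t_j})X_{t_j}'\big]=0\qquad\text{a.e. on }[t_j,t_{j+1}).\tag{5.1}
$$

Let $P=P_K$. Lemma 5.1 gives $N\ge0$ a.e. We show by backward induction on $j$ that $K$ is optimal at each $(t_j,e_i)$ and that $L=0$ a.e. on $[t_j,T]$.

Assume $L=0$ a.e. on $[t_{j+1},T]$, which is vacuous for $j=k-1$. Put $Z=U_{t_j}-KX_{t_j}$ on $[t_j,T]$. Summing (2.6) over the $n$ optimal controls gives

$$
\sum_iV(t_j,e_i)=\sum_ie_i'P(t_j)e_i+\int_{t_j}^T\Big(2\,\mathbf{Tr}\big(L\,E[X_{t_j}Z']\big)+E\,\mathbf{Tr}(Z'NZ)\Big)dt.
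$$

The first term of the integrand vanishes before $t_{j+1}$ by (5.1), and after $t_{j+1}$ by the induction hypothesis. The second term is nonnegative. On the other hand, $V(t_j,e_i)\le e_i'P(t_j)e_i$ for each $i$, because the right side is the cost of $K$. Equality must therefore hold for each $i$.

Thus $K$ is optimal at every $(t_j,e_i)$, and Theorem 4.1 gives $L=0$ a.e. on $[t_j,T]$. This completes the induction. The case $j=0$ is (b). ∎

Theorem 2.2 is proved. It also yields a correct version of [1, Theorem 5.3], in which continuity is required jointly in the initial and running times.

**COROLLARY 5.3.** *Suppose in addition that $B,C,D,R$ are continuous on $[0,T]$. The following are equivalent.*

(i) *For each $y$, there are optimal controls $u_{s,y}$, $0\le s<T$, such that $(s,t)\mapsto u_{s,y}(t)$ extends to a mean-square continuous map on $\{0\le s\le t\le T\}$.*

(ii) *The GRE has a solution for which $NK+M=0$ holds with some continuous $K$ on $[0,T]$.*

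*Proof.* Under (ii), $K_0=N^\dagger NK$ is bounded, so the solution is regular. The gain $K=K_0+\Pi K$ is then optimal at every $(s,y)$. The solution of a linear stochastic equation with bounded coefficients is mean-square continuous in $(s,t)$, so $u=Kx$ satisfies (i).

Under (i), compactness of the triangle gives (c), so a regular solution exists. By (2.4), $N\,Eu_{s,y}+M\,Ex_{s,y}=0$ a.e. on $[s,T]$, where $x_{s,y}$ is the state of $u_{s,y}$. The left side is continuous in $t$, so it vanishes at $t=s$. The matrix $K(s)$ with columns $Eu_{s,e_i}(s)$ is continuous and satisfies $NK+M=0$ on $[0,T)$, hence on $[0,T]$. ∎

## 6. An example.

We show that regularity cannot be dropped from (a). That a solution of the GRE may fail to give an optimal feedback, and may fail to be unique, was observed in [10].

Take $T=1$, $n=m=1$, and

$$
dx=u\,dt,\qquad J=E\int_s^1\big[\tfrac34x^2+(1-t)^2u^2\big]dt.
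$$

The GRE is $\dot P+\frac34-P^2/(1-t)^2=0$, $P(1)=0$. Both $\frac12(1-t)$ and $-\frac32(1-t)$ solve it, and neither is regular. With the first solution, (3.1) reads

$$
J(0,1;u)=\tfrac12+E\int_0^1\big[(1-t)u+\tfrac12x\big]^2dt.
$$

Use the feedback $u=-x/(2(1-t))$ until time $1-\delta$, and the zero control afterwards. The cost is $\frac12+\frac14\delta^2$, so $V(0,1)=\frac12$. An optimal control would have to obey this feedback law on all of $[0,1)$. That forces $x=\sqrt{1-t}$ and $u=-1/(2\sqrt{1-t})$, which is not admissible. So the GRE is solvable, but there is no optimal control at $(0,1)$.

The other qualifications in Theorem 2.2 are needed as well. Example 1.1 shows this for square integrability in (b) and for the uniform bound in (c). Now append $n-1$ constant, cost-free state coordinates to that example. The GRE remains unsolvable, while the zero gain is optimal whenever $y_1=0$. Hence $n-1$ independent initial states do not suffice in (b), and neither does the single arbitrary initial state of [1, Theorem 4.3].

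## 7. Conclusion.

For bounded deterministic coefficients, three properties coincide: regular solvability of the GRE, existence of a square-integrable gain that is optimal for all initial states, and open-loop solvability with controls bounded in $L^2$ uniformly in the initial time. Every implication comes from the identity (2.6). The proof is short because $P$ is obtained from a linear equation, so its existence, symmetry, and absolute continuity are known from the start. Optimality of the gain is needed only for the two pointwise conditions $L=0$ and $N\ge0$.

## REFERENCES

[1] M. Ait Rami, J. B. Moore, and X. Y. Zhou, *Indefinite stochastic linear quadratic control and generalized differential Riccati equation*, SIAM J. Control Optim., 40 (2001), pp. 1296–1311.

[2] B. Bamieh, *Linear-quadratic problems in systems and controls via covariance representations and linear-conic duality: Finite-horizon case*, arXiv:2401.01422, 2024.

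[3] S. Chen, X. Li, and X. Y. Zhou, *Stochastic linear quadratic regulators with indefinite control weight costs*, SIAM J. Control Optim., 36 (1998), pp. 1685–1702.

[4] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, *Global convergence of policy gradient methods for the linear quadratic regulator*, in Proceedings of the 35th International Conference on Machine Learning, 2018.

[5] A. Gattami, *Generalized linear quadratic control*, IEEE Trans. Automat. Control, 55 (2010), pp. 131–136.

[6] Y. Hamaguchi and T. Wang, *Linear-quadratic stochastic Volterra controls II: Optimal strategies and Riccati–Volterra equations*, arXiv:2204.10239, 2022.

[7] D. L. Kleinman, *On an iterative technique for Riccati equation computations*, IEEE Trans. Automat. Control, 13 (1968), pp. 114–115.

[8] Q. Lü, T. Wang, and X. Zhang, *Characterization of optimal feedback for stochastic linear quadratic control problems*, arXiv:1602.08995, 2016.

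[9] J. Sun, X. Li, and J. Yong, *Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems*, SIAM J. Control Optim., 54 (2016), pp. 2274–2308. Numbering follows arXiv:1508.02163.

[10] J. Sun and J. Yong, *Linear quadratic stochastic differential games: Open-loop and closed-loop saddle points*, SIAM J. Control Optim., 52 (2014), pp. 4082–4121.

[11] J. Sun and J. Yong, *Stochastic Linear-Quadratic Optimal Control Theory: Open-Loop and Closed-Loop Solutions*, Springer, Cham, 2020.

[12] F. Zhang, Z. Yang, and Q. Meng, *Degenerate stochastic linear–quadratic control and backward stochastic Riccati equations with compensating measures*, arXiv:2612.01354, 2026.
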